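# Exact Learning Algorithms, One-Bit Changes, and Circuit Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harkins and Hitchcock [8] showed that if a concept class is exactly learnable in exponential time with $2^{n-2}$ membership and equivalence queries, then some language in EXP differs from every concept in the class, at every large length. We ask whether the language can be made to differ in *two* places. For arbitrary classes learnable with $q(n)\le 2^{n-2}$ queries, this strengthening holds relative to every oracle if and only if $q(n)\le 2^{n/2}n^{O(1)}$. Up to that threshold, any fixed polynomial number of differences can be forced. Just above it, there is an oracle relative to which all of EXP lies within one bit per length of a single learnable class. We also give nearly matching bounds for deterministic constructions that use the learner as a black box. With $2^{n-2}$ queries, the second difference costs $2^{\Theta(2^n)}$ calls to the learner, or $2^{\Theta(n^2)}$ calls if it uses only membership queries.

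## 1 Introduction

We study how strong a lower bound can be extracted from a deterministic learning algorithm in Angluin's model of membership and equivalence queries [2]. Fortnow and Klivans [7] obtained lower bounds for $\mathrm{EXP}^{\mathrm{NP}}$ from such algorithms, and Harkins and Hitchcock [8] used betting games to obtain them for EXP.

Let $\mathcal C=\{\mathcal C_n\}$ be a family of concept classes. For a language $A$, write $\mathrm{dist}(A_{=n},\mathcal C_n)$ for the least number of strings of length $n$ on which $A$ disagrees with a member of $\mathcal C_n$.

**Theorem 1.1.** (Harkins and Hitchcock [8]) *If $\mathcal C$ is exactly learnable in time $2^{O(n)}$ with at most $2^{n-2}$ queries, then some $A\in\mathrm{EXP}$ has $\mathrm{dist}(A_{=n},\mathcal C_n)\ge1$ for all large $n$.*

Klivans, Kothari, and Oliveira [9] gave a direct diagonalization that lowers the complexity of $A$ and works with any number of queries below $2^n$. For learners that make $q$ equivalence queries and no membership queries, they proved an average-case bound: $A$ differs from every concept on an $\Omega(1/q)$ fraction of the inputs. With membership queries their conclusion remains worst-case. Both proofs of Theorem 1.1 relativize. Later work [12,11] treats randomized learners and derives lower bounds for randomized classes.

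Can the distance in Theorem 1.1 be increased? For relativizing proofs, it cannot even be increased to 2.

**Theorem 1.2.** *There is an oracle relative to which $\mathrm{EXP}\subseteq\mathrm{P/poly}$ and the following holds. Some family $\mathcal C$, exactly learnable in time $2^{O(n)}$ with $2^{n/2+o(n)}$ queries, satisfies $\mathrm{dist}(A_{=n},\mathcal C_n)\le1$ for every $A\in\mathrm{P/poly}$ and all large $n$.*

By Theorem 1.1, learning P/poly separates it from EXP. Relative to this oracle, learning it after changing one value of each function does not. Our main result identifies the query bounds at which this happens.

**Theorem 1.3.** *Let $q(n)\le2^{n-2}$ be computable in time $2^{O(n)}$. The following are equivalent.*

1. *$q(n)\le 2^{n/2}n^{O(1)}$.*
2. *Relative to every oracle, for every family $\mathcal C$ exactly learnable in time $2^{O(n)}$ with $q(n)$ queries, some $A\in\mathrm{EXP}$ has $\mathrm{dist}(A_{=n},\mathcal C_n)\ge2$ for all large $n$.*
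3. *For every constant $a\ge1$, statement 2 holds with $n^a$ in place of the distance 2.*

Behind both theorems are unconditional bounds on how many times the learner must be consulted.

**Theorem 1.4.** *Let $1\le r<q\le2^{n-2}$ and $r\le 2^n/(64n)$. Let $T$ be the optimal worst-case number of black-box calls to a $q$-query learner needed to construct, deterministically, a concept at distance more than $r$ from the class it learns. Then*
$$\Omega\!\left(\frac{q^2}{2^n}+r\right)-O(n)\ \le\ \log T\ \le\ O\!\left(n\cdot\frac{q^2}{2^n}+n^2r\right).$$
*For $q=2^{n-2}$ and $r=1$ we have $T=2^{\Theta(2^n)}$. For the same parameters and learners that use only membership queries, $T=2^{\Theta(n^2)}$.*

In comparison, distance 1 takes only $q$ calls [9]. Constructing a string far from a given set is known as the remote point problem. Alon, Panigrahy, and Yekhanin [1] introduced it for linear spaces, and Theorem 1.4 concerns its analogue for learnable classes.

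For the upper bound, one could run the diagonalization of [9] and branch on which answers are wrong. This fixes about $q^{r+1}$ values of the hard function, so it runs out of room when $q$ is about $2^{n/(r+1)}$. We return instead to a difficulty raised in [8], that of simulating membership queries in a martingale. A martingale can average over the answers it has not yet seen, as in Buhrman et al. [5], but there are $2^q$ answer sequences. We bet against a *biased* coin, which produces just enough ones to defeat the equivalence queries. The membership queries then find only about $q^2/2^n$ ones, and the few likely answer sequences can be listed.

For the lower bound, the one changed bit tells the learner which block of the truth table to read. To see how the learner behaves on a proposed hard function, a construction has to show it each block of that function. When the last block is shown, the function belongs to a short list, and the learner can be made to learn that list.

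Like Theorem 1.1, our results concern arbitrary concept classes. We do not assume closure under restrictions, which would allow separate diagonalizations on disjoint subcubes.

Section 2 gives definitions. Section 3 proves the upper bounds, and section 4 proves the lower bounds and constructs the oracles.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$, let $\lambda$ be the empty string, and write $N=2^n$. A *concept* is a function $\Sigma^n\to\Sigma$. We identify it with its truth table in $\Sigma^N$ and call its arguments *positions*. Distance is Hamming distance, and the distance to an empty class is infinite. Logarithms are in base 2. We write $\mathrm E=\mathrm{DTIME}(2^{O(n)})$ and $\mathrm{EXP}=\mathrm{DTIME}(2^{n^{O(1)}})$. The number of ones in $j$ independent tosses of a coin with bias $p$ is denoted $\mathrm{Bin}(j,p)$.

### 2.1 Biased Martingales

Martingales for biased coins are standard in resource-bounded measure [3]. We need them only on finite strings.

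**Definition 2.1.** *A $p$-supermartingale is a function $D:\Sigma^{\le N}\to[0,\infty)$ such that, whenever $|w|<N$,*
$$D(w)\ge(1-p)D(w0)+pD(w1).$$

By always appending the bit that gives the smaller value, we find a string $y\in\Sigma^N$ with $D(y)\le D(\lambda)$ using $2N$ evaluations of $D$.

### 2.2 Exact Learning

A *membership query* asks for the value of the target concept at one position. An *equivalence query* proposes a hypothesis $h\in\Sigma^N$. It succeeds if $h$ is the target. Otherwise it is answered by a *counterexample*, an arbitrary position where $h$ is wrong.

**Definition 2.2.** *A learner is a function $L$ that maps each transcript of queries and answers to a next query. It $(m,k)$-learns a concept $c$ if, for every choice of counterexamples, it reaches a successful equivalence query using at most $m$ membership queries and at most $k$ equivalence queries in all. The class of these concepts is $\mathcal C_{m,k}(L)$. The class $\mathcal C_q(L)$ is defined in the same way, with at most $q$ queries in total.*

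The final query is counted, so learning from membership queries alone is the case $k=1$. We have
$$\mathcal C_{m,k}(L)\subseteq\mathcal C_{m+k}(L)\qquad\text{and}\qquad\mathcal C_q(L)\subseteq\mathcal C_{q,q}(L).\tag{2.1}$$
A time-bounded learning algorithm defines a learner at each length. If it stops or exceeds its time bound on some transcript, we let it propose the zero hypothesis.

**Definition 2.3.** *A constructor is a deterministic algorithm that is given $n$ and the query bounds, evaluates $L$ on transcripts of its choice, and outputs a string in $\Sigma^N$. Each evaluation is a call. The constructor achieves distance $r+1$ if, for every $L$, its output has distance at least $r+1$ from the class that $L$ learns within those bounds.*

## 3 Exact Learning and Biased Martingales

**Lemma 3.1.** *Let $L$ be a learner, let $1\le m,k\le N/4$ and $d\ge1$, and let $p\in(0,1/2]$ be a multiple of $1/N$. There is a $p$-supermartingale $D$ with $D(c)\ge1$ for all $c\in\mathcal C_{m,k}(L)$ and*
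$$D(\lambda)\le\Pr[\mathrm{Bin}(m,p)\ge d]+\Pr[\mathrm{Bin}(N-m,p)<k].\tag{3.1}$$
*Each value of $D$ is computable with $\binom m{\le d}N^{O(1)}$ steps and calls to $L$.*

*Proof.* We first define a betting game that probes a string $y\in\Sigma^N$, using the scan rule of [8]. The game simulates $L$.

- On a membership query to a position already probed, it answers from memory. On any other membership query, it probes the position and returns the value. Call this a *membership probe*.
- On an equivalence query $h$, it repeatedly probes the least unprobed position until it finds a disagreement with $h$, which it returns as the counterexample. Call these *scan probes*.

Let $j$ count the membership probes and $i$ those that showed a 1. Let $j'$ count the scan probes and $i'$ those that showed a disagreement. The game stops as soon as $i=d$, or $i'=k$, or $j'=N-m$, or $L$ attempts an $(m+1)$st membership query. Before any scan probe we have $j+j'<N$, so an unprobed position is available.

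The capital of the game is
$$V=\Pr[\mathrm{Bin}(m-j,p)\ge d-i]+\Pr[\mathrm{Bin}(N-m-j',p)<k-i'].$$
Its initial value is the right side of (3.1).

Suppose that the next bit probed is 1 with probability $p$. A membership probe preserves the expectation of the first term and leaves the second unchanged. A scan probe leaves the first term unchanged. It would preserve the expectation of the second term if it found a disagreement with probability exactly $p$. That probability is either $p$ or $1-p\ge p$, and the second term is nonincreasing in $i'$. Thus no such probe increases the expected capital.

Suppose that $y\in\mathcal C_{m,k}(L)$. All answers given to $L$ are valid for $y$, so $L$ neither attempts an $(m+1)$st membership query nor receives $k$ counterexamples. The game therefore stops with $i=d$, or with $j'=N-m$ and $i'<k$. In both cases $V\ge1$.

We now turn the game into a supermartingale. Let $\tau_t$ be the moment just before the first scan probe beyond the first $t$ positions, or the end of the game if there is no such probe. Then $\tau_t\le\tau_{t+1}$. Let $y$ have independent bits of bias $p$, and for $|w|=t$ define
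$$D(w)=\mathbb E\big[V\text{ at time }\tau_t\ \big|\ y\text{ begins with }w\big].$$

The quantity $(1-p)D(w0)+pD(w1)$ is the expected capital at time $\tau_{t+1}$, given that $y$ begins with $w$. If the game has not ended at time $\tau_t$, it has probed all of the first $t$ positions. Every later probe then reads a fresh bit of bias $p$, even conditioned on $w$. So the expected capital does not increase between $\tau_t$ and $\tau_{t+1}$, and $D$ is a $p$-supermartingale. The same reasoning up to time $\tau_0$ gives (3.1). For $|y|=N$, the value $D(y)$ is the final capital on $y$.

To compute $D(w)$, simulate the game until time $\tau_t$, branching on membership probes beyond $w$. No other probe requires branching. The sequences of branching answers form a prefix-free set of strings of length at most $m$ with at most $d$ ones. Padding them with zeros shows that there are at most $\binom m{\le d}$ of them. The probability and capital of each branch can be computed exactly with $N^{O(1)}$ steps and calls. ∎

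**Theorem 3.2.** *Let $1\le m,k\le N/4$ and $1\le r\le N/(64n)$. For query bounds $(m,k)$, some constructor achieves distance $r+1$ with*
$$\min\left\{2^{O(n\cdot mk/N+n^2r)},\ 2^{O(N)}\right\}$$
*steps and calls. If $r$ and $\varepsilon>0$ are constants and $mk\le N^{1-\varepsilon}$, then $N^{O(1)}$ steps and calls suffice.*

*Proof.* Let $\ell=rn+3$, so that $\ell\le N/32$, and set
$$p=\min\left\{\frac12,\ \frac{12(k+\ell)}N\right\},\qquad d=\lceil6mp\rceil+\ell .$$
We check that both terms of (3.1) are at most $2^{-\ell}$. The first is at most
$$\binom md p^d\le(emp/d)^d\le2^{-d}.$$
For the second, let $\mu=p(N-m)$. If $p<1/2$, then $\mu\ge9(k+\ell)$, and the Chernoff bound gives $e^{-\mu/8}\le2^{-\ell}$. If $p=1/2$, then $\mu-k\ge N/8$, and Hoeffding's bound gives $e^{-N/32}\le2^{-\ell}$.

For each $f\in\Sigma^N$ with at most $r$ ones, let $L_f$ simulate $L$, adding $f$ modulo 2 to its hypotheses and to the values it receives. Then $L_f$ $(m,k)$-learns $c\oplus f$ for every $c\in\mathcal C_{m,k}(L)$. Apply Lemma 3.1 to each $L_f$, and let $D^*$ be the sum of the resulting supermartingales. There are at most $2N^r$ summands, so
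$$D^*(\lambda)\le2N^r\cdot2^{1-\ell}=\tfrac12.$$
On the other hand, $D^*(y)\ge1$ for every $y$ within distance $r$ of $\mathcal C_{m,k}(L)$. The constructor outputs a string $y$ with $D^*(y)\le D^*(\lambda)$.

The cost is $N^{r+O(1)}\binom m{\le d}$, which is always $2^{O(N)}$. Since $mp\le12mk/N+3\ell$, we have $d=O(mk/N+rn)$, and this gives the other bound.

Under the final hypothesis, $mp\le N^{-\varepsilon/2}$ for large $n$. The first term of (3.1) is at most $(mp)^d$, so we may instead take $d=\lceil2\ell/(\varepsilon n)\rceil=O(1)$. ∎

To decide a string of length $n$, we can build the whole truth table with Theorem 3.2, answering each call by running the learning algorithm. This gives the following, with or without an oracle.

**Corollary 3.3.** *Suppose that $\mathcal C$ is learnable in time $2^{O(n)}$ with $m(n)$ membership queries and $k(n)$ equivalence queries, where $1\le m,k\le2^{n-2}$ are computable in time $2^{O(n)}$.*

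1. *If $mk\le2^nn^{O(1)}$, then for each constant $a$ some $A\in\mathrm{EXP}$ has $\mathrm{dist}(A_{=n},\mathcal C_n)>n^a$ for all large $n$.*
2. *If $mk\le2^{(1-\varepsilon)n}$ for a constant $\varepsilon>0$, then for each constant $r$ some $A\in\mathrm E$ has $\mathrm{dist}(A_{=n},\mathcal C_n)>r$ for all large $n$.*

## 4 Exact Learning and One-Bit Changes

### 4.1 The Learners

All of our examples have the same form. Let $B\le b<N$ be powers of two. The first $b$ positions of a concept form its *selector*, and the rest form its *body*. The body is divided into $B$ equal *blocks*.

Index the selector positions by $\Sigma^{\log b}$. The *address* of a concept is the bitwise sum modulo 2 of the indices at which its selector has a 1. As in a Hamming code, address $i$ can be changed to any address $i'$ by flipping the single position $i\oplus i'$. Assign a block to each address so that every block is assigned to $b/B$ addresses.

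A *door* is a pair $(i,z)$, where $i$ is an address and $z$ is a setting of the block assigned to $i$. Each body has $b$ doors, one for each address, obtained by taking $z$ from that body. At each door we will install a *strategy*, which is a learner for bodies.

The complete learner reads the selector, computes the address $i$, reads the assigned block $z$, and then follows the strategy at $(i,z)$. It extends each hypothesis of the strategy by the selector it has read, so counterexamples always lie in the body.

Fix query bounds $(m,k)$. A body is *covered* if the strategy at one of its doors learns it with at most $m-b-(N-b)/B$ membership queries and $k$ equivalence queries. Since one flip selects that door, the complete learner $L$ satisfies
$$\text{the body of $y$ is covered}\quad\Longrightarrow\quad\mathrm{dist}(y,\mathcal C_{m,k}(L))\le1.\tag{4.1}$$

The strategies will be chosen online. Doors are *opened* one at a time in an arbitrary order, and a strategy must be installed permanently at each door as it opens.

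**Definition 4.1.** *An $(m,k)$-system of capacity $T$ is a choice of $b$, $B$, and a rule for installing strategies, such that whenever at most $T$ doors are open, every body whose doors are all open is covered.*

Call a body *known* if, for each of the $B$ blocks, one of its doors for that block is open. Here we count the door currently being opened. A known body is determined by $B$ open doors, so at most $T^B$ bodies are known while at most $T$ doors are open.

**Lemma 4.2.** *If $m\le N/4$ and $m^2\ge8N$, there is an $(m,k)$-system of capacity $2^{m(k-1)/(4N)}$.*

*Proof.* Let $b=B$ be the power of two in $[2N/m,4N/m)$. The selector and each block have at most $m/2$ positions. Within the stated capacity, at most $2^{k-1}$ bodies are known.

When a door opens, install the halving algorithm [10] for the set of currently known bodies. It proposes the positionwise majority of the remaining candidates, and each counterexample removes at least half of them. It therefore learns every currently known body with at most $k$ equivalence queries. A body is known when the last of its doors opens, so that door covers it. ∎

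With membership queries alone, a strategy may be unable to learn all known bodies. It can still learn a noticeable fraction of them. The next proof starts from the method of Bshouty, Goldman, Hancock, and Matar [4] for trading equivalence queries for membership queries. It then replaces all the remaining equivalence queries by a single sample of positions.

**Lemma 4.3.** *Let $n$ be large, and let $W$ be a set of at most $2^{n^2/25}$ strings of length $15N/16$, with nonnegative weights. Some strategy with fewer than $N/8$ membership queries and one equivalence query learns a subset of $W$ carrying at least a $2^{-2n/5}$ fraction of the weight.*

*Proof.* Let $\theta=N^{-1/2}$. For a set $S$ of positions, the procedure $P_S$ reads the target on $S$, sets $U=W$, and repeats the following.

1. If there is a position at which each value occurs in at least a $\theta$ fraction of $U$, query the first such position. Keep in $U$ the strings that agree with the target there.
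2. Otherwise, let $h$ be the positionwise majority of $U$. If $h$ agrees with the target on $S$, propose $h$ and stop. If not, take the first position of $S$ where they differ, and keep in $U$ the strings that agree with the target at that one position.

Fix a target $v\in W$, which always stays in $U$. A step of the first kind multiplies $|U|$ by at most $1-\theta$, so there are at most $n^2\sqrt N$ such steps. A nonfinal step of the second kind multiplies $|U|$ by less than $\theta$, so there are at most $2n/25$ of these.

When $S$ contains every position, the procedure ends by proposing $v$. Let $S_v$ be the set of positions used in the nonfinal steps of the second kind in that run. By induction on the steps, $P_S$ takes the same steps for every $S\supseteq S_v$.

Choose $S$ uniformly among the sets of $N/16$ positions. Since $|S_v|\le 2n/25\le N/32$,
$$\Pr[S\supseteq S_v]\ge32^{-|S_v|}\ge2^{-2n/5}.$$
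By averaging, some $S$ succeeds on the required fraction of the weight. On these targets $P_S$ makes at most $N/16+n^2\sqrt N<N/8$ membership queries. ∎

**Lemma 4.4.** *For large $n$, there is an $(N/4-1,\,1)$-system of capacity $2^{n^2/400}$.*

*Proof.* Take $b=N/16$ and $B=16$. Reading the selector and a block takes at most $N/8$ queries, which leaves enough for the strategies of Lemma 4.3. Within the stated capacity, at most $R=2^{n^2/25}$ bodies are known. Let $\rho=2^{-2n/5}$.

We use a weight argument in the style of Erdős and Selfridge [6]. A body receives weight 1 when it becomes known. When a door opens, let $W$ be the set of known bodies that have this door and have positive weight. Install the strategy of Lemma 4.3 for $W$. The members of $W$ that it learns are now covered, and we set their weights to zero. We multiply the other weights in $W$ by $1+\rho$. Because $(1-\rho)(1+\rho)\le1$, this update does not increase the total weight, which therefore never exceeds $R$.

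Suppose that a body $v$ has all its doors open but is not covered. It became known at the opening of its first door for some block. All $b/B=N/256$ of its doors for that block were opened at or after that moment. Its weight is thus at least
$$(1+\rho)^{N/256}\ge2^{\rho N/256}>R,$$
a contradiction. ∎

### 4.2 Black-Box Lower Bounds

**Theorem 4.5.** *If there is an $(m,k)$-system of capacity $T$, then every constructor achieving distance 2 for query bounds $(m,k)$ makes more than $T-N$ calls on some learner.*

*Proof.* Suppose that the constructor always makes at most $T-N$ calls. Answer its calls as the complete learner would, opening a door the first time its strategy is needed. Transcripts that the learner cannot produce receive a fixed answer. Each call opens at most one door.

When the constructor outputs $y$, open the remaining doors of the body of $y$. At most $T$ doors are now open, so this body is covered. Install arbitrary strategies at all other doors. The resulting learner is consistent with every answer given, and by (4.1) it learns a concept within distance 1 of $y$. ∎

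For a total query bound $q\le N/4$ with $q^2\ge40N$, put $m=\lfloor q/2\rfloor$ and $k=\lceil q/2\rceil$. Then $m^2\ge m(k-1)\ge q^2/5\ge8N$. Lemma 4.2 gives
$$\text{an $(m,k)$-system with $m+k=q$ and capacity }2^{q^2/(20N)}.\tag{4.2}$$

*Proof of Theorem 1.4.* All upper bounds follow from Theorem 3.2, using (2.1) with $m=k=q$ in general, and $k=1$ for membership queries alone.

By (2.1), (4.2), and Theorem 4.5, we have $T>2^{q^2/(20N)}-N$ whenever $q^2\ge40N$. Hence $\log T\ge q^2/(20N)-O(n)$ for all $q$. In particular, $\log T=\Omega(N)$ for $q=N/4$. Lemma 4.4 and Theorem 4.5 give $T=2^{\Omega(n^2)}$ for membership queries alone.

It remains to show that $T\ge2^r$. Answer calls as a learner that reads the first $r$ positions and from then on proposes the zero hypothesis. After fewer than $2^r$ calls, some setting $u$ of these positions has appeared in no call. Let $c$ be the constructor's output with its first $r$ bits replaced by $u$. Redefine the learner to propose $c$ after reading $u$. It remains consistent with all answers given, and it learns $c$ with $r+1\le q$ queries. ∎

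### 4.3 Oracles

The installation rules are online, so they can be run against all machines at once.

**Theorem 4.6.** *Let $I$ be a set of lengths. Suppose that for each $n\in I$ there is an $(m(n),k(n))$-system of capacity $2^{4s(n)}$, where $s(n)$ is an integer and $s(n)\ge n\ge4$. Suppose also that $I$ and the parameters $m,k,b,B$ are computable in time $2^{O(n)}$. Then there are an oracle $O$ and a family $\mathcal C$ such that:*

1. *Relative to $O$, the family $\mathcal C$ is learnable in time $2^{O(n)}$ with $m(n)$ membership queries and $k(n)$ equivalence queries.*
2. *For $n\in I$, every concept on $\Sigma^n$ that is computed with oracle $O$ by a program of length at most $s(n)$, in $2^{s(n)}$ steps per input, is within distance 1 of $\mathcal C_n$.*
3. *$\mathrm{EXP}^O\subseteq\mathrm P^O/\mathrm{poly}$.*

*Proof.* Programs are run on a fixed efficient universal oracle machine, and tuples are self-delimiting. The oracle has two parts. A string $0\langle1^n,i,z,\pi,j\rangle$ records the $j$th bit of the query made after transcript $\pi$ by the strategy at door $(i,z)$ for length $n$. Strings beginning with 1 record the results of computations, following Wilson's coding method [13].

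We define the oracle as it is queried. If a computation asks about a door that is not yet open, we open it and install a strategy by the rule for that length. If the capacity for that length is exhausted, we install a fixed trivial strategy. In either case, all oracle strings for the door are now determined. Any other undetermined string is left out of $O$ when it is queried.

At stage $t=4,5,\dots$ we do the following.

- Run every program of length at most $t$ on every input of length at most $t$ for $2^t$ steps. A computation that has not accepted by then counts as rejecting.
- For each of these programs and each $n\in I$ with $n\le t$, form the table of its results on $\Sigma^n$. Open all doors of the body of this table.
- Choose $\kappa\in\Sigma^{4t}$ such that no string $1\langle1^t,\kappa,P\rangle x$ has been determined. Put such a string in $O$ exactly when $P$ accepted $x$ in this stage.

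Stage $t$ makes fewer than $2^{3t+2}$ oracle queries in its first step and opens fewer than $2^{2t+2}$ doors in its second. Through stage $t$, these events number fewer than $2^{3t+4}\le2^{4t}$. So $\kappa$ exists, and fewer than $2^{4t}$ doors are open at the end of the stage.

Doors that are never opened receive the trivial strategy, and all other undetermined strings are left out of $O$. No answer is ever changed, so every simulated computation is correct for $O$.

The learning algorithm is the complete learner of section 4.1, which reads its strategy from $O$ and stops if it would exceed its query bounds. Transcripts and queries have length $N^{O(1)}$, so it runs in time $2^{O(n)}$. Let $\mathcal C_n$ be the class that it learns for $n\in I$, and let $\mathcal C_n=\emptyset$ otherwise. This gives statement 1.

For a concept as in statement 2, all doors of its body are open at the end of stage $s(n)$. The capacity for length $n$ has not been exceeded at that point. The body is therefore covered, and (4.1) applies.

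Finally, let $P$ decide a language in time $2^{n^a}$, and let $t=n^a$. For large $n$, one oracle gate with $1\langle1^t,\kappa,P\rangle$ hardwired decides the language at length $n$. This proves statement 3. ∎

*Proof of Theorems 1.2 and 1.3.* Given $q$, let $s(n)=\lfloor q(n)^2/(80N)\rfloor$. Let $I$ consist of the $n\ge4$ with $s(n)\ge n$ and $q(n)\le N/4$. By (4.2), Theorem 4.6 gives an oracle $O$ and a family $\mathcal C$ learnable relative to $O$ with $q(n)$ queries.

Every $A\in\mathrm P^O/\mathrm{poly}$, and hence every $A\in\mathrm{EXP}^O$, is computed at each length by a program of polynomial length in polynomial time. So there is a constant $a$ such that
$$\mathrm{dist}(A_{=n},\mathcal C_n)\le1\quad\text{for all large $n\in I$ with }s(n)\ge n^a.\tag{4.3}$$
Taking $q(n)=2^{\lceil n/2\rceil+\lceil\sqrt n\rceil}$ proves Theorem 1.2.

In Theorem 1.3, statement 1 implies statement 3 by Corollary 3.3, and statement 3 implies statement 2. If statement 1 fails, then $s(n)$ exceeds each polynomial infinitely often. By (4.3), every $A\in\mathrm{EXP}^O$ is within distance 1 of $\mathcal C_n$ for infinitely many $n$, so statement 2 fails. ∎

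Theorem 1.1 also holds with E in place of EXP [8]. Applying Theorem 4.6 to Lemma 4.4, with $s(n)=\lfloor n^2/1600\rfloor$, shows that the distance in this version is optimal for relativizing proofs even with membership queries alone.

**Corollary 4.7.** *Relative to some oracle, there is a family $\mathcal C$, learnable in time $2^{O(n)}$ from fewer than $2^{n-2}$ membership queries alone, such that every $A\in\mathrm E$ has $\mathrm{dist}(A_{=n},\mathcal C_n)\le1$ for all large $n$.*

We close with two remarks on the scope of these results. First, an unrelativized counterexample to statement 2 of Theorem 1.3 would prove $\mathrm P\ne\mathrm{NP}$. For $r=1$, the proof of Theorem 3.2 shows that a string $y\in\Sigma^N$ with $D^*(y)<1$ exists. Checking this condition takes time $N^{O(1)}$, since no branching is needed on a complete string. If $\mathrm P=\mathrm{NP}$, such a string can also be found in time $N^{O(1)}$.

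Second, when $q$ is superpolynomial, improving statement 3 of Theorem 1.3 to a superpolynomial distance would prove $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$. To see this, consider the concepts whose truth table begins with a self-delimiting description, shorter than $q(n)$, of a circuit for the rest of the table. They are learnable with $q(n)$ queries, and every language in P/poly is within polynomial distance of them at all large lengths.

## References

1. Alon, N., Panigrahy, R., Yekhanin, S.: Deterministic approximation algorithms for the nearest codeword problem. In: APPROX-RANDOM 2009. LNCS, vol. 5687, pp. 339–351. Springer (2009)
2. Angluin, D.: Queries and concept learning. Machine Learning 2(4), 319–342 (1988)
3. Breutzmann, J.M., Lutz, J.H.: Equivalence of measures of complexity classes. SIAM Journal on Computing 29(1), 302–326 (1999)
4. Bshouty, N.H., Goldman, S.A., Hancock, T.R., Matar, S.: Asking questions to minimize errors. Journal of Computer and System Sciences 52(2), 268–286 (1996)
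5. Buhrman, H., van Melkebeek, D., Regan, K.W., Sivakumar, D., Strauss, M.: A generalization of resource-bounded measure, with application to the BPP vs. EXP problem. SIAM Journal on Computing 30(2), 576–601 (2000)
6. Erdős, P., Selfridge, J.L.: On a combinatorial game. Journal of Combinatorial Theory, Series A 14(3), 298–301 (1973)
7. Fortnow, L., Klivans, A.R.: Efficient learning algorithms yield circuit lower bounds. Journal of Computer and System Sciences 75(1), 27–36 (2009)
8. Harkins, R.C., Hitchcock, J.M.: Exact learning algorithms, betting games, and circuit lower bounds. In: ICALP 2011. LNCS, vol. 6755, pp. 416–423. Springer (2011)
9. Klivans, A., Kothari, P., Oliveira, I.C.: Constructing hard functions using learning algorithms. In: IEEE Conference on Computational Complexity, pp. 86–97 (2013). Also ECCC TR13-129
10. Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning 2(4), 285–318 (1988)
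11. Oliveira, I.C., Santhanam, R.: Conspiracies between learning algorithms, circuit lower bounds, and pseudorandomness. In: Computational Complexity Conference (2017)
12. Volkovich, I.: On learning, lower bounds and (un)keeping promises. In: ICALP 2014. Also ECCC TR14-058
13. Wilson, C.B.: Relativized circuit complexity. Journal of Computer and System Sciences 31(2), 169–181 (1985)
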